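# Point process distributions implied by forecasts of expected counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operational earthquake forecasts state the expected number of events over a fixed horizon and are compared by the Poisson score. We show that such a forecast, together with the rule by which it is updated, often amounts to a complete point process model. Suppose that a rule satisfies a linear growth bound and never rises between events, and that its mean jump at an event is at least a constant greater than $-1$. Then it is the exact conditional mean of a simple point process on any bounded period. It is so for all time if the constant is positive and the rule is subcritical. Conversely, a uniformly self-exciting model, linear or not, is determined by its forecasts at one horizon, subject only to a subexponential growth condition. For independent marks, and under further monotonicity conditions on the rule, the two results combine to give exactly one distribution. In the cases of uniqueness the Poisson score is strictly consistent for the entire distribution, provided that issue times are randomized or the setting is stationary. All results concern total counts, with the conditional distribution of marks, such as locations and magnitudes, taken as given.

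## 1 Introduction

Forecasts of events that cluster in time are usually communicated as expected counts. The operational system in Italy, for instance, reports how many earthquakes are expected during the next seven days, and revises this figure daily and after larger shocks (Marzocchi et al., 2014). Some forecasts of this kind derive from a point process, such as the epidemic-type aftershock sequence (ETAS) model (Hawkes, 1971; Ogata, 1988). Others come from aftershock formulae (Reasenberg and Jones, 1989; Gerstenberger et al., 2005) or from weighted averages, and no point process is known to generate them.

Earthquake likelihood model testing (Schorlemmer et al., 2007) ranks all of them by a Poisson log-likelihood. Brehmer et al. (2024, 2025) justify this practice by showing that the Poisson score is strictly consistent for expected counts, whatever the distribution of the data. They note that forecasters are thereby spared a full model, and that nothing beyond expectations is assessed. The evaluation of dependence properties and full distributions is left as a challenge. The same limitation is central to the criticism of Harte (2015) and Nandan et al. (2019), and it motivates methods based on simulated catalogues (Savran et al., 2020; Heinrich-Mertsching et al., 2024).

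We ask how much of a model is already contained in a rule that maps the observed catalogue to an expected count. Is there a point process whose conditional means are given by the rule? If so, is there only one? For an infinitesimal horizon the rule is a conditional intensity, and both questions are settled by the theorems of Watanabe (1964) and Jacod (1975). For a fixed horizon either answer can be negative, since overlapping windows constrain each other and a window total conceals the timing of its events.

This paper gives fixed-horizon counterparts of the existence and the uniqueness theorem, for total counts and a given conditional mark distribution.

- Theorem 1 constructs a point process for a wide class of nonlinear rules. Apart from growth conditions, the rule has to decay between events and its jumps have to obey a lower bound.
- Theorem 2 shows that a uniformly self-exciting model is determined by its forecasts. The data need not be stationary or possess an intensity. Their expected counts, and the expected integral of the model intensity, have to grow subexponentially.
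- Theorem 3 gives conditions on the rule alone under which, for independent marks, exactly one distribution results.
- Theorem 4 treats data that do possess an intensity. It bounds the error in the model intensity by the excess Poisson score and a modulus of continuity, with a sharp exponent.

We have not found these questions treated in the published literature. Besides the theorems of Watanabe and Jacod, the closest results characterize the Poisson process among renewal processes by mean values (Çinlar and Jagers, 1973; Gupta and Gupta, 1986). The existence problem is a dynamic version of de Finetti's coherence, for which see Predd et al. (2009). We solve a recursion in terms of expected future values, as is customary for rational expectations models (Blanchard and Kahn, 1980). The uniqueness proof tests an error against its own sign, a device familiar from $L^1$ contraction arguments for Markov operators.

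Section 2 sets out the framework. Sections 3 and 4 treat existence and uniqueness, and Section 5 draws the consequences for the Poisson score. Limitations and open questions are collected in Section 6.

## 2 Forecast rules and scoring functions

### 2.1 Technical context

Fix a horizon $\Delta>0$. A *catalogue* $\varphi$ is a set of events $(t_i,z_i)$, with times $0<t_1<t_2<\cdots$ that have no finite accumulation point and marks $z_i$ in a Borel set $\mathcal Z\subseteq\mathbb R^d$. We put $t_i=\infty$ if there are fewer than $i$ events. Anything that happened up to time zero is regarded as fixed.

Let $N(I)$ count the events with times in $I$, let $N_t=N(0,t]$, and let $\mathcal H_t$ be generated by the events in $(0,t]$. Write $\varphi_{<t}$ for the events before $t$. A measurable process $X_t(\varphi)$ is *adapted* if it depends only on the events in $(0,t]$, and *predictable* if it depends only on $\varphi_{<t}$. For adapted $X$, the effect of an event with mark $z$ at time $t$ is
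$$
\nabla_tX(z)=X_t\big(\varphi_{<t}\cup\{(t,z)\}\big)-X_t(\varphi_{<t}).
$$
Relations between processes hold for every catalogue, unless they are said to hold almost surely (a.s.). The letter $C$ denotes constants that may change from line to line.

We fix a predictable probability kernel $\Pi_t(\mathrm dz)$, the conditional distribution of the mark of an event at time $t$. Let $\mathcal P$ be the set of distributions $P$ on catalogues such that $\mathbb E_PN_t<\infty$ for all $t$ and
$$
\mathbb E_P\sum_iY_{t_i}(z_i)=\mathbb E_P\iint Y_s(z)\,\Pi_s(\mathrm dz)\,N(\mathrm ds) \tag{1}
$$
for all predictable $Y\ge0$. We speak of *independent marks* if $\Pi_t$ is one fixed distribution. If $\mathcal Z$ is a single point, then $\mathcal P$ comprises all simple point processes with finite expected counts.

A *model* is a predictable process $\lambda\ge0$ such that for every $L$ there is a constant $C_L$ with $\lambda_t\le C_L(1+N_{t-})$ for $t\le L$. Any history up to time $t$ can be continued with conditional intensity $\lambda$ and mark kernel $\Pi$ (Daley and Vere-Jones, 2003, Chapter 7). The continuation is dominated by a linear birth process, so its counts have finite moments of all orders.

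We write $\mathbb E^\lambda_t$ for the expectation under this continuation, and $\mathbb E^\lambda_{t-}$ for its value at the history $\varphi_{<t}$. The distribution started at time zero is $P^\lambda\in\mathcal P$. The forecast issued by the model and the true forecast under $P$ are
$$
m^\lambda_t=\mathbb E^\lambda_tN(t,t+\Delta]\qquad\text{and}\qquad m^P_t=\mathbb E_P\big(N(t,t+\Delta]\mid\mathcal H_t\big),
$$
where the latter is taken in a jointly measurable version.

A model is *monotone* if $\varphi\subseteq\varphi'$ implies $\lambda_t(\varphi)\le\lambda_t(\varphi')$. For independent marks, all continuations can be obtained by thinning the same Poisson process. If $\lambda\le\lambda'$ are monotone and are started from histories $\varphi\subseteq\varphi'$, then the inclusion persists under this *thinning coupling* (Brémaud and Massoulié, 1996; Kwieciński and Szekli, 1996).

### 2.2 Forecast rules

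A *rule* is an adapted process $m\ge0$, read as a forecast of $N(t,t+\Delta]$ issued at time $t$. A distribution $P\in\mathcal P$ *realizes* $m$ on an interval if $m^P_t=m_t$ a.s. for every $t$ in that interval.

Rules are evaluated by the Poisson scoring function $S_{\rm pois}(x,y)=x-y\log x$, which is strictly consistent for the mean (Gneiting, 2011). Given $\mathcal H_t$, the expected score of $m_t$ exceeds that of $m^P_t$ by $d(m^P_t,m_t)$, where
$$
d(y,x)=y\log\frac yx-y+x\ \ge\ \frac{(y-x)^2}{2(x+y)}, \tag{2}
$$
with the usual conventions at zero.

We describe a rule by the way in which it is revised. Suppose that for every finite catalogue $\psi$ the function $t\mapsto m_t(\psi)$ is locally absolutely continuous from the last event of $\psi$ onwards. Then
$$
m_t=m_0+\sum_{t_i\le t}\nabla_{t_i}m(z_i)-\int_0^t\alpha_s\,\mathrm ds \tag{3}
$$
for a predictable *decay rate* $\alpha$. The *mean jump* of the rule is $\delta_t=\int\nabla_tm(z)\,\Pi_t(\mathrm dz)$.

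Growth is controlled by an *envelope*
$$
\bar m_t=\mu+\sum_{t_i\le t}\kappa(z_i)\,g(t-t_i). \tag{4}
$$
Here $\mu>0$, the function $g:[0,\infty)\to[0,\infty)$ is nonincreasing, and $\kappa\ge0$ is bounded with $\int\kappa\,\mathrm d\Pi_t\le1$. We call the envelope *subcritical* if $\int_0^\infty g<\Delta$. Our conditions on the rule are as follows.

**(A)** The rule has the form (3), and there are an envelope $\bar m$ and constants $c<\infty$ and $\delta_0>-1$ such that $m\le\bar m$, $\ 0\le\alpha\le c\,\bar m$ and $\delta\ge\delta_0$.

**(A+)** Condition (A) holds with $\delta_0>0$ and a subcritical envelope.

**Example 1** (aftershock rules). Let $h(s)$ be proportional to $(s+s_0)^{-p}$ with $s_0,p>0$, let $g(s)=\int_s^{s+\Delta}h$, and let $\int\kappa\,\mathrm d\Pi_t=1$. The *sum rule* $m=\bar m$ adds up the expected direct aftershocks of past events and ignores triggering within the window. It satisfies (A) with $\delta=g(0)$. If $\int h\le1$ it satisfies (A+), because $\int g=\int h(s)\min(s,\Delta)\,\mathrm ds<\Delta$.

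The *maximum rule* keeps only the largest term of the sum in (4), in the spirit of Gerstenberger et al. (2005). It satisfies (A) with $\delta_0=0$. An average of the two rules with fixed positive weights satisfies (A+) whenever the sum rule does.

## 3 Existence of an implied distribution

Suppose that a model $\lambda$ issues the rule $m$. By (3), the forecast has drift $\delta_t\lambda_t-\alpha_t$. As the window slides, the expected count has drift $\mathbb E^\lambda_{t-}\lambda_{t+\Delta}-\lambda_t$. This suggests the equation
$$
(1+\delta_t)\,\lambda_t=\alpha_t+\mathbb E^\lambda_{t-}\lambda_{t+\Delta}. \tag{5}
$$
It is nonlinear, since the expectation depends on the unknown $\lambda$, and it refers to the future. We solve it up to the time $\tau=\min(T,t_J)$, where $T>0$ and $J\in\mathbb N\cup\{\infty\}$, under the terminal condition
$$
\lambda_t=m_\tau/\Delta\qquad\text{for }t>\tau. \tag{6}
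$$
The following lemma justifies (5) and supplies the bound needed to remove the truncation.

**Lemma 1.** *Let $m$ satisfy (A). Let $\lambda$ be a model that satisfies (6) and, for $t\le\tau$, satisfies (5) with "$\le$" in place of "$=$".*

*(i) We have $m^\lambda_t\le m_t$ for $t\le\tau$. Equality holds if (5) holds with equality up to $\tau$.*

*(ii) We have $\lambda_t\le C\bar m_t$ for $t\le\tau$, where $C$ depends on neither $\lambda$ nor $J$. Under (A+) it does not depend on $T$ either.*

*Proof.* (i) At a fixed time $s>t$ there is a.s. no event, so $\mathbb E^\lambda_{s-}$ may be replaced by $\mathbb E^\lambda_s$. From (3), (5) and (6) we get
$$
\begin{aligned}
\mathbb E^\lambda_tm_\tau-m_t
&=\mathbb E^\lambda_t\int_t^\tau(\delta_s\lambda_s-\alpha_s)\,\mathrm ds
\le\mathbb E^\lambda_t\int_t^\tau(\lambda_{s+\Delta}-\lambda_s)\,\mathrm ds\\
&=\mathbb E^\lambda_t\Big(\int_\tau^{\tau+\Delta}\lambda_s\,\mathrm ds-\int_t^{t+\Delta}\lambda_s\,\mathrm ds\Big)
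=\mathbb E^\lambda_tm_\tau-m^\lambda_t .
\end{aligned}
$$
The only inequality here is the one in (5).

(ii) As $\lambda$ is predictable, it suffices to consider a history with $t\le\tau$ and no event at $t$. Put $\Lambda(I)=\mathbb E^\lambda_tN(I\cap(t,\tau])$. For $s\ge t$, part (i) and (4) give
$$
\Lambda(s,s+\Delta]\le\mathbb E^\lambda_t\big(\mathbb 1\{s<\tau\}\,\bar m_s\big)\le\bar m_t+\int_{(t,s]}g(s-x)\,\Lambda(\mathrm dx). \tag{7}
$$
Let $B_k=\bar m_t+g(0)\Lambda(t,t+k\Delta]$. This bounds the expectation of $\bar m$ at the time $\min(\tau,t+k\Delta)$, and (7) implies $B_k\le(1+g(0))^k\bar m_t$.

If the envelope is subcritical, we integrate (7) over $s\in[t,t+L]$. The integral of the left-hand side is at least $\Delta\,\Lambda(t+\Delta,t+L]$, so
$$
\Big(\Delta-\int_0^\infty g\Big)\Lambda(t,t+L]\le L\,\bar m_t+\Delta\,\Lambda(t,t+\Delta]. \tag{8}
$$
Since $\Lambda(t,t+\Delta]\le\bar m_t$, we then have $B_k\le C(1+k)\bar m_t$.

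Now let $y_k=\mathbb E^\lambda_t(\lambda_{t+k\Delta}\mathbb 1\{t+k\Delta\le\tau\})$. By (5) and (6),
$$
(1+\delta_0)\,y_k\le cB_k+y_{k+1}+B_{k+1}/\Delta ,
$$
and $y_k=0$ for $k>T/\Delta$. Therefore
$$
\lambda_t=y_0\le\sum_{0\le k\le T/\Delta}(1+\delta_0)^{-k-1}\big(cB_k+B_{k+1}/\Delta\big).
$$
This proves the bound under (A). Under (A+) the corresponding infinite series is at most $C\bar m_t$. ∎

The derivation of (8) uses only that conditional expected counts are bounded by the envelope. Taking $t=0$ and $\tau=\infty$ yields a fact for later use. If $P\in\mathcal P$, the envelope is subcritical, and $m^P_t\le\bar m_t$ a.s. for almost every $t$, then
$$
\mathbb E_P\Big(N_T+\int_0^T\bar m_t\,\mathrm dt\Big)=O(T)\qquad\text{as }T\to\infty. \tag{9}
$$

**Theorem 1** (existence). *If a rule satisfies (A), then for every $T>0$ it is realized on $[0,T]$ by some $P\in\mathcal P$. If it satisfies (A+), then it is realized on $[0,\infty)$ by some $P\in\mathcal P$.*

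*Proof.* We first fix $T$ and a finite $J$, and construct a bounded model that satisfies (6), as well as (5) for $t\le\tau$. The point is that (5) is linear in the density of the next event time, once the behaviour after that event is known.

Condition (6) defines $\lambda_t$ whenever $t>T$ or $N_{t-}\ge J$, and these values are bounded. We proceed by downward induction on $j=N_{t-}$. Suppose that $\lambda_t$ is defined, measurable and bounded for $N_{t-}>j$. Let $\psi$ be a catalogue of $j$ events, the last at $t_j<T$, where $t_0=0$. For $t_j<s<y$ the quantity
$$
q(s,y)=\int\big(\mathbb E^\lambda_s\lambda_y\big)\big(\psi\cup\{(s,z)\}\big)\,\Pi_s(\psi,\mathrm dz)
$$
is already determined, and it is nonnegative and bounded.

Put $\ell=m_T(\psi)/\Delta$. For $t>T$ let $U(t)=e^{-\ell(t-T)}$ and $f(t)=\ell\,U(t)$. For $t_j<t\le T$ consider
$$
(1+\delta_t)f(t)=\alpha_tU(t)+f(t+\Delta)+\int_t^{t+\Delta}f(s)\,q(s,t+\Delta)\,\mathrm ds,
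\qquad U(t)=1+\int_t^Tf, \tag{10}
$$
with $\alpha$ and $\delta$ evaluated at $\psi$. Go backwards from $T$ through intervals of length $\Delta$. On each of them $f(t+\Delta)$ is known, so that after division by $1+\delta_t\ge1+\delta_0>0$ we have a linear Volterra equation with bounded nonnegative coefficients. Its Neumann series gives a nonnegative solution, which is measurable in $(t,\psi)$ and bounded uniformly in $\psi$.

Set $\lambda_t(\psi)=f(t)/U(t)$. This is bounded, as $U\ge1$ on $(t_j,T]$. Starting from $\psi$ at time $t$, the next event time has survival function $U(s)/U(t)$ and density $f(s)/U(t)$. Hence the last two terms of the first equation in (10) add up to $U(t)\,\mathbb E^\lambda_{t-}\lambda_{t+\Delta}$. Dividing by $U(t)$ gives (5) and completes the induction.

Denote the resulting model by $\lambda^J$. We let $J\to\infty$, with $T$ fixed for the first assertion and $T=J$ for the second. In either case Lemma 1(ii) and (6) give $\lambda^J_t\le C(1+N_{t-})$, with $C$ independent of $J$.

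Let $p^J_L$ be the density on $\mathcal H_L$ of $P^{\lambda^J}$ with respect to the distribution of the model $\lambda\equiv1$. The likelihood formula gives $p^J_L\le e^L(CN_L)^{N_L}$. Moreover, the second moment of $N_L$ under $P^{\lambda^J}$ is bounded in $J$. Thus the variables $(1+N_L)p^J_L$ are uniformly integrable. By the Dunford–Pettis theorem and a diagonal argument, they converge weakly in $L^1$ along one subsequence for all $L\in\mathbb N$.

The limits define consistent distributions of catalogues on $(0,L]$, and hence a distribution $P$. Along the subsequence,
$$
\mathbb E_{P^{\lambda^J}}F\longrightarrow\mathbb E_PF
$$
for every $\mathcal H_L$-measurable $F$ with $|F|\le C(1+N_L)$. In particular, (1) passes to the limit for bounded $Y$ with bounded support in time, so $P\in\mathcal P$.

Finally, let $t$ lie in the interval in question, and let $A\in\mathcal H_t$ with $A\subseteq\{N_t\le n\}$. For large $J$ we have $t\le\tau$ on $A$. By Lemma 1(i), the variable $F=\mathbb 1_A\,(N(t,t+\Delta]-m_t)$ then has mean zero under $P^{\lambda^J}$, and therefore under $P$. As $A$ and $n$ are arbitrary, $m^P_t=m_t$ a.s. ∎

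All rules in Example 1 are therefore exact conditional means on any bounded period, although none of them accounts for triggering within the window. Neither of the sign conditions in (A) can be dropped.

**Example 2** (rules without a distribution). Consider unmarked events. The rule $m_t=1+e^{-t}+\mathbb 1\{N_t=0\}$ meets all requirements of (A), except that $\delta_0=-1$. If it were realized on $[0,T]$, then $X_t=N_t+m_t=\mathbb E_P(N_{t+\Delta}\mid\mathcal H_t)$ would be a right-continuous submartingale. But $X_{\min(T,t_1)}<X_0$ for every catalogue, which contradicts optional stopping. So the threshold $-1$ is sharp.

Similarly, a deterministic rule with $m_{\Delta/2}>m_0+m_\Delta$ cannot be realized on $[0,\Delta]$, since the middle window is covered by the other two. Such a rule violates $\alpha\ge0$.

## 4 Uniqueness of the implied distribution

### 4.1 Self-exciting models

Let $\lambda$ be a model and $0<v\le\Delta$. Put $r_t(v,z)=\nabla_tX(z)$ for the process $X_t=\mathbb E^\lambda_t\lambda_{t+v}$. This is the change in the expected rate at lag $v$ that an event causes, directly or indirectly. Let
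$$
r_t(v)=\int r_t(v,z)\,\Pi_t(\mathrm dz),\qquad R_t(v)=\int_0^vr_t(x)\,\mathrm dx .
$$
We call $\lambda$ *uniformly self-exciting* if there are constants $a>0$ and $K<\infty$ such that
$$
r_t(v,z)\ge0,\qquad r_t(v)\ge a,\qquad 1+R_t(\Delta)\le K \tag{11}
$$
for all $t$, all $z$ and all $v\in(0,\Delta]$. No linearity is required, and events older than $\Delta$ may act in either direction.

**Example 3** (nonlinear Hawkes processes). Let the marks be independent. Suppose that adding an event in $[t-\Delta,t)$ raises $\lambda_t$ by an amount between $a>0$ and $a'<\infty$. Under the thinning coupling, the continuation with an extra event contains the one without it for a time $\Delta$. When $n$ further additional events have occurred, the difference of the two intensities lies between $a$ and $a'(1+n)$. Gronwall's inequality gives (11) with $K=e^{a'\Delta}$.

This covers $\lambda_t=\Psi\big(\sum_{t_i<t}\kappa(z_i)h(t-t_i)\big)$ if the slopes of $\Psi:[0,\infty)\to[0,\infty)$ lie between positive constants, $\kappa$ lies between positive constants, and $h\ge0$ is bounded and is bounded away from zero on $(0,\Delta]$.

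We need the martingale representation for jump processes (Davis, 1976; see also Blacque-Florentin and Cont, 2015). It will be integrated against a distribution that may be singular to $P^\lambda$, so we record a version that holds for every catalogue.

**Lemma 2.** *Let $\lambda$ be a model, let $F$ be $\mathcal H_L$-measurable with $|F|\le C(1+N_L)$, and put $X_s=\mathbb E^\lambda_sF$. For $t\le L$ and every catalogue,*
$$
F-X_t=\sum_{t<t_i\le L}\nabla_{t_i}X(z_i)-\int_t^L\!\!\int\nabla_sX(z)\,\Pi_s(\mathrm dz)\,\lambda_s\,\mathrm ds .
$$

*Proof.* Fix a finite catalogue $\psi$ and let $s\le L$ be no earlier than its last event. Conditioning on the next event gives
$$
X_s(\psi)=F(\psi)\,e^{-\int_s^L\lambda}+\int_s^L\lambda_x\,e^{-\int_s^x\lambda}\int X_x\big(\psi\cup\{(x,z)\}\big)\,\Pi_x(\mathrm dz)\,\mathrm dx ,
$$
with $\lambda$ and $\Pi$ evaluated at $\psi$. So between events $X$ is absolutely continuous with derivative $-\lambda_s\int\nabla_sX\,\mathrm d\Pi_s$. At an event it jumps by $\nabla_{t_i}X(z_i)$, and $X_L=F$. ∎

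For $P\in\mathcal P$, the error of the model is the signed measure
$$
\nu(Y)=\mathbb E_P\int Y_s\,\big(N(\mathrm ds)-\lambda_s\,\mathrm ds\big)
$$
on the predictable $\sigma$-algebra. It is finite on bounded time intervals $I$, and $|\nu|(I)$ denotes its total variation over $I$. Lemma 2 and (1) have two consequences. First, taking $F=\mathbb 1_A$, for which $|\nabla X|\le1$, we obtain
$$
\mathrm{TV}_L(P,P^\lambda):=\sup_{A\in\mathcal H_L}|P(A)-P^\lambda(A)|\le|\nu|(0,L]. \tag{12}
$$

Second, assume (11) and take $F=N(t,t+\Delta]$. Then $\int\nabla_sX\,\mathrm d\Pi_s=1+R_s(t+\Delta-s)$ for $t<s\le t+\Delta$. Let $H$ be bounded and adapted, and zero outside a bounded subset of $[0,\infty)$. Multiplying by $H_t$ and using Fubini's theorem, we get
$$
\mathbb E_P\int H_t\,(m^P_t-m^\lambda_t)\,\mathrm dt=\nu(WH),
\qquad (WH)_s=\int_0^\Delta H_{s-x}\big(1+R_s(\Delta-x)\big)\,\mathrm dx. \tag{13}
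$$

We now look for an $H$ such that $WH$ has the same sign as $\nu$. Put $b=K/a$, choose $\gamma>0$ with
$$
(e^{\gamma\Delta}-1)\,K(b+\Delta)=\Delta/4, \tag{14}
$$
and let $\chi_t=\gamma e^{-\gamma t}$. A dot denotes the derivative in time.

**Lemma 3.** *Let $\xi:\mathbb R\to[-1,1]$ be Lipschitz, and put $G=\chi\xi$ and $H=G+b\dot G$. If (11) holds at time $s$, then for $\sigma\in\{-1,1\}$,*
$$
\sigma\,(WH)_s\ge\chi_s\Big(\tfrac34\Delta-Kb\,(1-\sigma\xi_s)\Big)\qquad\text{and}\qquad|(WH)_s|\le C_0\chi_s ,
$$
*where $C_0=e^{\gamma\Delta}K(2b+\Delta)$.*

*Proof.* Let $\rho$ be the measure on $[0,\Delta]$ with density $r_s(\Delta-x)$ and an additional unit atom at $\Delta$. By (11), it dominates $a\,\mathrm dx$ and has mass at most $K$. Integration by parts gives
$$
(WH)_s=\int_0^\Delta G_{s-x}\big(1+R_s(\Delta-x)\big)\,\mathrm dx+b\int(G_s-G_{s-x})\,\rho(\mathrm dx),
$$
and the upper bound follows.

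By (14), replacing $G_{s-x}$ with $\chi_s\xi_{s-x}$ changes the right-hand side by at most $\chi_s\Delta/4$. Make this replacement, multiply by $\sigma/\chi_s$, and write $\zeta(x)=1-\sigma\xi_{s-x}\ge0$. The result is
$$
\int_0^\Delta(1-\zeta(x))\big(1+R_s(\Delta-x)\big)\,\mathrm dx+b\int\big(\zeta(x)-\zeta(0)\big)\,\rho(\mathrm dx)
\ \ge\ \Delta-K\!\int_0^\Delta\!\zeta+ab\!\int_0^\Delta\!\zeta-Kb\,\zeta(0).
$$
The two integrals on the right cancel, because $ab=K$. ∎

**Theorem 2** (uniqueness). *Let $\lambda$ be a model and $P\in\mathcal P$, and put $V(T)=\mathbb E_P\big(N_T+\int_0^T\lambda_t\,\mathrm dt\big)$.*

*(i) Suppose that (11) holds for $t\le T+\Delta$, and that $m^P_t=m^\lambda_t$ a.s. for almost every $t\le T$. Then for $L<T$,*
$$
\mathrm{TV}_L(P,P^\lambda)\le|\nu|(0,L]\le\frac{4C_0}{3\Delta}\,e^{-\gamma(T-L)}\,V(T+\Delta).
$$

*(ii) Suppose that $\lambda$ is uniformly self-exciting, that $V$ grows subexponentially, and that $m^P_t=m^\lambda_t$ a.s. for almost every $t\ge0$. Then $P=P^\lambda$.*

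*Proof.* Write $\nu=\sigma|\nu|$ with $\sigma$ predictable and $\pm1$-valued. Let $\xi$ be adapted, uniformly Lipschitz in time, $[-1,1]$-valued and zero outside $(0,T)$, and define $H$ as in Lemma 3. The left-hand side of (13) vanishes, and $(WH)_s=0$ for $s>T+\Delta$. We use the lower bound of Lemma 3 on $(0,T)$ and the upper bound on $[T,T+\Delta]$. This gives
$$
\int_{(0,T)}\chi\Big(\tfrac34\Delta-Kb\,(1-\sigma\xi)\Big)\mathrm d|\nu|\le C_0\chi_T\,|\nu|[T,T+\Delta]\le C_0\chi_T\,V(T+\Delta).
$$
The right-hand side does not involve the Lipschitz constant of $\xi$.

Such processes $\xi$ approximate $\sigma$ in $L^1(|\nu|)$ on $(0,T)$. Indeed, linear combinations of the processes $\mathbb 1_A\mathbb 1_{(t,t']}$ with $A\in\mathcal H_t$ and $0\le t<t'<T$ are dense. Each is the bounded pointwise limit of its backward moving averages, and these can be truncated to $[-1,1]$.

Passing to the limit yields $\frac34\Delta\,\chi_L|\nu|(0,L]\le C_0\chi_TV(T+\Delta)$. Together with (12), this is (i). Part (ii) follows as $T\to\infty$. ∎

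The theorem fails for $a=0$, since the Poisson processes with rates $1$ and $1+\sin(2\pi t/\Delta)$ issue the same forecasts.

### 4.2 Rules with exactly one distribution

Theorem 2 starts from a model. For a forecaster who supplies only a rule, we need a condition that can be checked on the rule itself.

**(B)** If $\varphi\subseteq\varphi'$, then
$$
m_t(\varphi)\le m_t(\varphi'),\qquad\alpha_t(\varphi)\le\alpha_t(\varphi'),\qquad\delta_t(\varphi)\ge\delta_t(\varphi').
$$
Moreover, there is $a_0>0$ such that $\alpha_t(\varphi')\ge\alpha_t(\varphi)+a_0$ whenever $\varphi'\setminus\varphi$ has an event in $[t-\Delta,t)$.

In words, a more active past leads to a forecast that is higher, decays faster, and reacts no more strongly to the next event.

**Theorem 3** (implied model). *Let the marks be independent, and let $m$ satisfy (A+) and (B). Then exactly one $P\in\mathcal P$ realizes $m$ on $[0,\infty)$. It is the distribution of a monotone and uniformly self-exciting model $\lambda$ with $m^\lambda=m$ and $\lambda\le C\bar m$.*

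*Proof.* Fix $T$ and let $J=\infty$, so that $\tau=T$. We define models $\lambda^{(n)}$ by (6) for $t>T$, and for $t\le T$ by
$$
\lambda^{(0)}_t=0,\qquad\lambda^{(n+1)}_t=\frac{\alpha_t+\mathbb E^{\lambda^{(n)}}_{t-}\lambda^{(n)}_{t+\Delta}}{1+\delta_t}. \tag{15}
$$
By (B), the thinning coupling and induction, each $\lambda^{(n)}$ is a monotone model and $\lambda^{(n)}\le\lambda^{(n+1)}$. The last inequality is the hypothesis of Lemma 1 for $\lambda^{(n)}$. Hence $\lambda^{(n)}\le C\bar m$ on $(0,T]$, with $C$ independent of $n$ and $T$, and the sequence increases to a monotone model $\lambda^T$.

From any history, the likelihoods of the continuations on a bounded interval converge pointwise, and so in $L^1$ by Scheffé's lemma. The counts have uniformly bounded second moments. We may therefore pass to the limit in (15), which shows that $\lambda^T$ solves (5) for $t\le T$. By Lemma 1(i), it issues the rule $m$ on $[0,T]$ for every history.

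Next we verify (11) for $\lambda^T$ and $t\le T-\Delta$. Since the model issues $m$,
$$
1+R_t(\Delta)=1+\delta_t\le1+\delta_t(\emptyset)\le1+\mu+g(0)=:K.
$$
For $s\le T$, adding an event in $[s-\Delta,s)$ raises the right-hand side of (5) by at least $a_0$ and does not raise $\delta_s$. It thus raises $\lambda^T_s$ by at least $a=a_0/K$. The thinning coupling gives $r_t(v,z)\ge a$.

Let $P$ be any distribution that realizes $m$ on $[0,\infty)$. One exists by Theorem 1. Let $\nu^T$ be the error measure of $\lambda^T$ under $P$. We apply Theorem 2(i) with $T-2\Delta$ in place of $T$, and bound $V$ by (9). For fixed $L$ and large $T$ this gives
$$
\mathrm{TV}_L(P,P^{\lambda^T})\le|\nu^T|(0,L]\le C\,T\,e^{-\gamma(T-L)}. \tag{16}
$$
The models $\lambda^T$ do not depend on $P$, so $P$ is unique.

Put $\lambda=\limsup\lambda^T$ along integers $T$. This model is monotone, is bounded by $C\bar m$, and increases by at least $a$ when an event of age at most $\Delta$ is added. By (16), the quantities $\mathbb E_P\int_0^L|\lambda^{T+1}_t-\lambda^T_t|\,\mathrm dt$ are summable. So $\lambda^T\to\lambda$ almost everywhere and in $L^1$ on $(0,L]$. The error measure of $\lambda$ therefore vanishes, and $P=P^\lambda$ by (12). In particular, $m^\lambda_0=m_0$.

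The same argument applies to the same models $\lambda^T$ when we start from any history at any time $t$, with $\bar m_t$ in place of $\mu$. Hence $m^\lambda=m$ for all histories, and (11) follows for $\lambda$ as it did for $\lambda^T$. ∎

The proof is constructive. The iteration (15) produces $\lambda^T$, and by (16) the influence of the terminal time dies out exponentially.

**Example 4** (saturating rules and ensembles). Consider unmarked events, and let $x_1<x_2<\cdots$ be their ages at time $t$. Take $g$ from Example 1 with $\int h\le1$, and weights $1\ge w_1\ge w_2\ge\cdots\ge w>0$. Define
$$
m_t=\mu+\sum_jw_j\,g(x_j).
$$
Let $n(s)$ be the number of ages not exceeding $s$, and put $\Omega(n)=w_1+\dots+w_n$. The function $g$ is convex and decreases to zero. Between events,
$$
m_t=\mu+\int_0^\infty\Omega(n(s))\,|g'(s)|\,\mathrm ds,\qquad
\alpha_t=\int_0^\infty\Omega(n(s))\,g''(s)\,\mathrm ds,\qquad
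\delta_t=\int_0^\infty w_{n(s)+1}\,|g'(s)|\,\mathrm ds .
$$
Thus (A+) and (B) hold with $\delta_0=w\,g(0)$ and $a_0=w\,|g'(\Delta)|$. The choice $w_1=1$ and $w_j=w$ for $j\ge2$ is a weighted average of the sum rule and the maximum rule. This ensemble of two formulae is the forecast of exactly one simple point process.

## 5 Consequences for earthquake likelihood model testing

Let $\lambda$ be uniformly self-exciting, and let the issue time be drawn from the density $\chi$, independently of the data. The excess of the expected Poisson score over that of the true forecast is
$$
D(P,\lambda)=\int_0^\infty\chi_t\,\mathbb E_P\,d(m^P_t,m^\lambda_t)\,\mathrm dt .
$$

**Corollary 1** (strict consistency for the distribution). *Let $\lambda$ be uniformly self-exciting, and let $P\in\mathcal P$ be such that $V$ grows subexponentially. Then $D(P,\lambda)=0$ if and only if $P=P^\lambda$. The growth condition can be omitted if $m^\lambda\le\bar m$ and $\lambda\le C\bar m$ for a subcritical envelope, as is the case in Theorem 3.*

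*Proof.* By (2), $D$ vanishes exactly when $m^P_t=m^\lambda_t$ a.s. for almost every $t$. This holds for $P=P^\lambda$, and the converse is Theorem 2(ii). Under the envelope conditions, $D=0$ implies $V(T)=O(T)$ by (9). ∎

Any error in such a model, whether in the variance of the counts or in dependence of higher order, thus allows some other forecast of expected counts to attain a better expected Poisson score.

In a stationary setting the issue time need not be randomized. Suppose that the data form a stationary process on the whole time axis, and that the model is a time-homogeneous function of the past. Then $\mathbb E_P\,d(m^P_t,m^\lambda_t)$ does not depend on $t$, so it vanishes for daily forecasts only if it vanishes at all times. We can then condition on the past up to time zero. If Corollary 1 applies to almost every past, the model gives the true conditional distribution of the entire future.

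The rule also dictates the dispersion of the counts. By Lemma 2, the conditional variance of $N(t,t+\Delta]$ under the model is
$$
\mathbb E^\lambda_t\int_t^{t+\Delta}\!\!\int\Big(1+\int_0^{t+\Delta-s}r_s(v,z)\,\mathrm dv\Big)^2\Pi_s(\mathrm dz)\,\lambda_s\,\mathrm ds ,
$$
which exceeds $m^\lambda_t$ whenever the latter is positive. Hence a positive rule as in Theorem 3 cannot be combined with Poisson predictive distributions at all times, although the Poisson score is a valid way to evaluate it.

We now make Corollary 1 quantitative. Write $\|X\|=\int_0^\infty\chi_t\,\mathbb E_P|X_t|\,\mathrm dt$. Suppose that $P$ has a predictable conditional intensity $\lambda+u$ with $\|u\|<\infty$, and put
$$
\omega(\varepsilon)=\frac1\varepsilon\int_0^\varepsilon\big\|\mathbb E_P(u_{\cdot+x}\mid\mathcal H_\cdot)-u\big\|\,\mathrm dx .
$$
This modulus tends to zero with $\varepsilon$, by the continuity of translations in $L^1$.

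**Theorem 4** (stability). *Let $\lambda$ be uniformly self-exciting, and let $P\in\mathcal P$ have conditional intensity $\lambda+u$. Assume that $\|u\|$ and $M=\|m^P+m^\lambda\|$ are finite. Then for $0<\varepsilon\le\Delta$,*
$$
\|u\|\le\frac2\Delta\left(Kb\,\omega(\varepsilon)+\Big(1+b\gamma+\frac{2b}\varepsilon\Big)\sqrt{2M\,D(P,\lambda)}\right).
$$

*Proof.* Let $\sigma_t\in\{-1,1\}$ be the sign of $u_t$ for $t>0$, and let $\sigma_t=0$ otherwise. Put $\xi_t=\varepsilon^{-1}\int_{t-\varepsilon}^t\sigma_s\,\mathrm ds$. The process $H$ of Lemma 3 satisfies $|H|\le(1+b\gamma+2b/\varepsilon)\chi$. Since $\nu(Y)=\mathbb E_P\int Y_su_s\,\mathrm ds$, identity (13) extends to this $H$ by dominated convergence. Lemma 3 gives
$$
\tfrac34\Delta\,\|u\|\le Kb\,\big\|\,|u|-u\xi\,\big\|+\Big(1+b\gamma+\frac{2b}\varepsilon\Big)\|m^P-m^\lambda\| .
$$
Conditioning on $\mathcal H_t$, we find
$$
\big\|\,|u|-u\xi\,\big\|=\|u\|-\frac1\varepsilon\int_0^\varepsilon e^{-\gamma x}\int_0^\infty\chi_t\,\mathbb E_P(\sigma_tu_{t+x})\,\mathrm dt\,\mathrm dx\le\gamma\Delta\,\|u\|+\omega(\varepsilon).
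$$
By (14) we have $Kb\gamma\Delta\le\Delta/4$, so the multiple of $\|u\|$ can be absorbed on the left. Finally, (2) and the Cauchy–Schwarz inequality give $\|m^P-m^\lambda\|^2\le2M\,D(P,\lambda)$. ∎

By (12), the same bound divided by $\chi_L$ applies to $\mathrm{TV}_L(P,P^\lambda)$. Over any class in which $M$ and $\omega(\varepsilon)/\varepsilon$ are bounded, the choice $\varepsilon=D^{1/4}$ gives $\|u\|=O(D^{1/4})$ as $D\to0$.

**Example 5** (the exponent is sharp). Let $\lambda$ be a subcritical linear Hawkes model with an exponential kernel and a positive baseline. Let $P$ arise by adding $u_t=\beta\cos(t/\beta)$ to the baseline, for small $\beta>0$. Then $M$ is bounded, $\omega(\varepsilon)\le\varepsilon$, and $\|u\|$ is of order $\beta$. The function $R$ is deterministic and increasing, so the second mean value theorem gives
$$
|m^P_t-m^\lambda_t|=\Big|\int_0^\Delta u_{t+x}\big(1+R(\Delta-x)\big)\,\mathrm dx\Big|\le2K\beta^2 .
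$$
As $d(y,x)\le(y-x)^2/x$ and $m^\lambda$ is bounded away from zero, $D=O(\beta^4)$.

When events are rare, expected counts are often treated as interchangeable with probabilities of at least one event. For the present purpose they are not.

**Example 6** (occurrence probabilities). Take a model from Example 3 with $\lambda\ge\beta$, where $0<\beta<a/2$. Add $\beta\sin(2\pi x_t/\Delta)$ to its intensity, where $x_t$ is the time since the last event before $t$, or since zero if there is none. The result is again as in Example 3, and it has a different distribution. Along a continuation without events, the added term integrates to zero over every window of length $\Delta$. So the two models issue the same occurrence probabilities at all times and for all histories, and no scoring function for these probabilities can separate them.

## 6 Discussion

A single expected count says little about a distribution, but a rule for revising it can say everything. Under the conditions of Theorem 1 the rule is the forecast of some point process, and under those of Theorem 3 it is the forecast of only one. In the latter case a forecaster who reports expected counts has implicitly specified a conditional intensity, which can in principle be simulated or assessed by the logarithmic score. For uniformly self-exciting models, and given the mark distribution, Corollary 1 also responds to the challenge posed by Brehmer et al. (2024): the scoring function already in use distinguishes the true distribution from the others.

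This does not make the Poisson score as informative as the likelihood. Example 5 shows that it reacts weakly to errors that oscillate quickly relative to the horizon. Nor do we claim that the two scores rank misspecified models in the same order. The constants in Theorems 2 and 4 depend on the smallest response within the window, and they will be poor for rapidly decaying aftershock kernels.

The main restriction is that the mark kernel is given, so that errors in the distribution of locations and magnitudes are not covered. With a separate forecast for each grid cell, the factor $1+\delta_t$ in (5) becomes a matrix whose inverse need not preserve positivity, and our proofs do not carry over. We also leave open whether existence for all time extends to $\delta_0=0$, and how far condition (B) can be weakened.
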